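\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf
Noise Replay: A Periodic Hierarchy Can Emulate Any Centralized Policy
in Fast--Slow Multi-Agent MDPs with Bounded Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hierarchical multi-agent reinforcement learning, a strategic layer
sees the global state every $T$ steps and agents act on local
information in between. We bound what this architecture loses against a
controller that sees everything at every step. In our model, which is
known to the planner, $N$ agents with private fast states interact
through slow variables. The peak rates of the possible jumps of each slow
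variable sum to at most $p$. Rates and rewards are Lipschitz in the slow
state and additive in the agents' fast variables. We convert any
centralized policy, however discontinuous, into a hierarchical one by
running it on a simulated twin that reuses the past noise of the real
system. Over horizons of order $1/p$, the loss per agent and step is
$\mathcal{O}(pT+p\ln(e/p))$ if each fast state is reached under every
policy, and $\mathcal{O}(pT+p^{1/3}\ln(e/p))$ if it is reached under some
policy. The constants do not depend on $N$, and no convexity, symmetry or
correlation decay is needed. We prove that the term $pT$ is necessary for
$2\le T\le 1/p$, and that the result fails if the slow variables are only
assumed to move little in each step.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Cooperative multi-agent reinforcement learning (MARL) must coordinate many
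agents without consulting a central controller at every step. Temporal
abstraction \cite{sutton} suggests a compromise, which Wang, Xu, Zhang and
Ren formalize in their CHMAS framework \cite{chmas}. A strategic layer
with exclusive access to the environment issues guidance every $T$ steps,
tactical agents execute it, and feedback flows back up. Their analysis
concerns stationary points within this architecture. It leaves open the
premise of the design: that global information is needed only on the slow
timescale, even when the number $N$ of agents is large.

Local policies are known to be nearly optimal under weak interaction
\cite{zhang}, mean-field symmetry \cite{mondal}, or convexity with small
cross-derivatives \cite{jackson}. In these settings a strategic layer has
little to add. For hierarchies themselves, the literature offers
structural results on periodic information sharing \cite{ooi}, singular
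perturbation limits for a fixed chain \cite{phillips}, frozen-state
approximations for a single controller \cite{wangjiang}, and comparisons
between two hierarchical formulations \cite{kaza}.

The closest quantitative results concern stale decisions. Metelli et al.\
\cite{metelli} bound the loss from repeating an action, and Liotet et al.\
\cite{liotet} bound the loss from delayed observations. Their bounds in
terms of the speed of the system require a Lipschitz policy and grow with
its Lipschitz constant. Zhong \cite{zhong} finds the leading cost of
holding actions in a fixed finite-state jump process. A large network
poses a different difficulty. If each variable jumps with probability $p$
per step, about $pTN$ variables jump in one epoch. An optimal policy may
answer any one of these jumps by changing the actions of all agents.
Treating a jump as a rare event therefore requires $T\ll 1/(pN)$.

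We show that $T\ll 1/p$ suffices in a broad fast--slow model. The
strategic layer never evaluates the centralized policy at the real state.
It runs the policy on a simulated twin that is ahead of real time, and the
agents reproduce the twin's actions. The noise that the real system
experiences is later fed to the twin. The twin thus has exactly the
centralized law, while the two systems differ mainly by the noise waiting
in a short buffer.

Several ingredients are borrowed. Following a simulated model is the
``control with a guide'' of \cite{krasovskii}, and Liu and Modiano
\cite{liu} track arbitrary scheduling policies in queueing networks with
delayed observations. Queuing delayed samples for a black-box algorithm is
a known device for bandits \cite{joulani,mandel}. Our buffers use Kurtz's
random time change \cite{kurtz}, and one of our two tactical rules is
Blackwell's approachability strategy in a controlled chain
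\cite{blackwell,shimkin}. To our knowledge, the resulting bound, uniform in
$N$ and in the policy, is new.

The paper makes three contributions, the first two for a known model under
Assumptions~\ref{as:slow}--\ref{as:reach} (slowness, bounded influence and
reachability). First, Theorem~\ref{thm:main} converts any centralized
policy into a hierarchical one by black-box calls. Second,
Theorem~\ref{thm:opt} bounds the gap to the global centralized optimum.
Over horizons of order $1/p$ it is $\mathcal{O}(pT)$ plus a term that
vanishes with $p$. A power of this bound holds under discounting at a rate
proportional to $p$, and the bound itself holds for average reward if the
optimal bias is Lipschitz. Third, Theorem~\ref{thm:lower} shows that the
linear dependence on $pT$ is optimal, and that our slowness condition
cannot be replaced by small movement per step.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
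\section{PRELIMINARIES}

\subsection{Fast--Slow Multi-Agent MDP}

\begin{definition}[Model]\label{def:model}
The state is $s=(x,y)$ and the action is $(a,u)$. All sets below are
finite.

(i) Agent $i\in\{1,\dots,N\}$ has a \emph{fast state}
$y_i\in\mathcal{Y}$ and a \emph{local action} $u_i\in\mathcal{U}$. Write
$z_i=(y_i,u_i)$ and $Z=|\mathcal{Y}||\mathcal{U}|$. The next fast state is
drawn from $P_i(\cdot\,|\,z_i)$. The agent also executes its entry of a
\emph{coupled action} $a=(a_1,\dots,a_N)\in\mathcal{A}$.

(ii) The \emph{slow state} $x=(x_j)$ has components $x_j\in\mathcal{X}_j$,
each belonging to an agent or to the environment. Each $\mathcal{X}_j$
lies in a normed space, and $\|x\|=\sum_j\|x_j\|$. Component $j$ has a set
$\mathcal{E}_j$ of \emph{events}. Event $e$ adds a vector $\nu_e\neq0$ to
$x_j$, and these vectors are distinct within $\mathcal{E}_j$.

(iii) In step $t$, the rate of event $e$ and the team reward are
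\begin{align}
q_e&=q_e^0(t,x,a)+\textstyle\sum_{i=1}^N q_e^i(x,z_i),\label{eq:rate}\\
r&=r^0(t,x,a)+\textstyle\sum_{i=1}^N r^i(x,z_i).\label{eq:reward}
\end{align}
The terms in \eqref{eq:rate} are nonnegative and vanish if
$x_j+\nu_e\notin\mathcal{X}_j$. With $Q_j=\sum_{e\in\mathcal{E}_j}q_e$,
component $j$ stays put with probability $\exp(-Q_j)$. Otherwise one event
fires, chosen in proportion to its rate. Given the state and action, all
slow components and fast states move independently.
\end{definition}

Any kernel on a finite set that stays put with positive probability can be
written in this way, by encoding states as basis vectors. The terms $q^0$
and $r^0$ allow dependence on the states and actions of neighbors, as in
\cite{chmas}, and on distant agents as well.

\subsection{Tapes}

Transitions can be generated from independent \emph{tapes} \cite{kurtz}.
The \emph{event tape} of $e$ is a unit-rate Poisson process on
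$(0,\infty)$. The \emph{fast tape} of $(i,z)$ is an i.i.d.\ sequence with
law $P_i(\cdot\,|\,z)$. To \emph{read a step} of component $j$, advance
along each tape $e\in\mathcal{E}_j$ at speed $q_e$, until one of them
reaches a point or one unit of time has passed. If a point is reached,
that event fires. The next fast state of agent $i$ is the next symbol of
tape $(i,z_i)$. On fresh tapes this gives the law of
Definition~\ref{def:model}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM FORMULATION}

\begin{definition}[Policies]
A \emph{centralized policy} chooses each $(a_t,u_t)$, possibly at random,
from the full history up to $s_t$. In a \emph{hierarchical policy with
period $T$}, a strategic layer sees the full history only at the times
$kT$, and then sends guidance to each agent. During the epoch
$[kT,(k+1)T)$, agents act on their guidance and their own observations.
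They observe neither the environment components nor the rewards.
\end{definition}

In our upper bounds an agent observes only the time and its own fast
state. Our lower bounds hold even if it observes the states and past
actions of all agents.

Fix the initial state and let $r_t$ be the reward in step $t$. The value
$J$ of a policy is $H^{-1}\E\sum_{t<H}r_t$ for horizon $H$, the limit
inferior of this quantity for average reward, and
$(1-\gamma)\E\sum_t\gamma^tr_t$ for discount factor $\gamma$. Its
\emph{loss} is $(J^*-J)/N$, where $J^*$ is the best centralized value.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{NOISE-REPLAY ALGORITHM}

\subsection{Algorithm Design Principles}

The strategic layer runs a centralized policy $\pi$ on a twin, whose
variables carry hats. At time $kT$ the twin has completed $kT+M$ steps,
where $M\ge T$ is the \emph{lookahead}.

\emph{Upward flow of noise.} The strategic layer stores an initial part of
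each tape, which the twin reads consecutively. If the twin reaches the end
of a stored part, that part is extended by sampling, exactly as far as the
twin reads. We call such extensions \emph{synthetic}.

Real steps are \emph{recorded} as follows, using the real rates. If
component $j$ stayed put, set $\sigma=1$. Otherwise draw $\sigma$ from the
exponential law of rate $Q_j$ conditioned on $\sigma\le1$. Append to each
tape $e\in\mathcal{E}_j$ a segment of length $q_e\sigma$, which is empty
except for a point at its right end if $e$ fired. A fast transition is
recorded by appending $y_{i,t+1}$ to tape $(i,z_{i,t})$.

\emph{Downward flow of counts.} Agents copy the twin's coupled actions.
They cannot copy its fast trajectory, so they match its visit counts
instead. Let $n_{i,t}(z)$ be the number of steps $\tau<t$ with
$z_{i,\tau}=z$, and define $\hat n_{i,t}$ likewise. We use one of two
rules.

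\emph{Holding rule.} Throughout epoch $k$, agent $i$ plays
$u_{i,t}=\mu_{i,k}(y_{i,t})$, where the guidance $\mu_{i,k}$ satisfies
\[
\mu_{i,k}(y)\in\arg\max_{u}\,\bigl(\hat n_{i,kT+M}-n_{i,kT}\bigr)(y,u).
\]

\emph{Pricing rule.} The guidance lists the pairs $\hat z_{i,t}$ of the
epoch. Time is cut into blocks of length $B$, independently of the epochs.
In block $m$, agent $i$ treats $\hat n_{i,mB}-n_{i,mB}$ as a reward
function for its own fast MDP. It plays a maximizer in the corresponding
average-reward optimality equation.

\subsection{Algorithm Specification}

Algorithm~\ref{alg} combines the two flows. Over $H$ real steps it
simulates at most $H+M$ steps, with one call to $\pi$ in each.

\begin{algorithm}[h]
\caption{Noise Replay}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Model, policy $\pi$, period $T$, lookahead $M$, tactical rule
\STATE Start the twin at the initial state, with empty tapes
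\STATE Under the holding rule, put $M$ synthetic symbols on every fast tape
\FOR{epoch $k=0,1,\ldots$}
\STATE Run the twin under $\pi$ until it has completed $kT+M$ steps
\STATE Send agent $i$ the actions $\hat a_{i,t}$ of this epoch and the
guidance of the tactical rule
\FOR{$t=kT$ to $(k+1)T-1$}
\STATE Each agent plays $a_{i,t}=\hat a_{i,t}$ and chooses $u_{i,t}$ by
the tactical rule
\ENDFOR
\STATE Record the real steps, in order, on the event tapes
\STATE Under the holding rule, record them on the fast tapes as well
\ENDFOR
\end{algorithmic}
\end{algorithm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PERFORMANCE ANALYSIS}

For a function $f=f^0+\sum_if^i$ of the form \eqref{eq:rate} or
\eqref{eq:reward}, let $\bar f^i=\sup|f^i|$ and
\begin{align*}
[f]_{t,a}(x,x')={}&|f^0(t,x,a)-f^0(t,x',a)|\\
&+\textstyle\sum_{i=1}^N\max_z|f^i(x,z)-f^i(x',z)|.
\end{align*}
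The \emph{peak rate} of event $e$ is $\bar q_e=\sum_{i=0}^N\bar q^i_e$.

\begin{assumption}[Slowness]\label{as:slow}
For some $p\in(0,1]$, we have $\sum_{e\in\mathcal{E}_j}\bar q_e\le p$ for
every $j$, and $\sum_e\|\nu_e\|\bar q_e\le pN$.
\end{assumption}

\begin{assumption}[Bounded influence]\label{as:lip}
We have $\bar r^i\le1$ for $i\ge1$. For some $L\ge1$ and all $t,a,x,x'$,
\begin{align*}
\textstyle\sum_e\|\nu_e\|\,[q_e]_{t,a}(x,x')&\le Lp\,\|x-x'\|,\\
[r]_{t,a}(x,x')&\le L\,\|x-x'\|.
\end{align*}
\end{assumption}

\begin{assumption}[Reachability]\label{as:reach}
For every agent and all $y,y^*\in\mathcal{Y}$, the expected time to hit
$y^*$ from $y$ is at most $D$. We require this either
\begin{itemize}
\item[(R)] under every policy (take $D=0$ if $|\mathcal{Y}|=1$), or
\item[(C)] under some policy (take $D\ge1$).
\end{itemize}
\end{assumption}

\begin{remark}
The constant $L$ need not be small. If $\|x-x'\|$ is the Hamming distance
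and the components interact on a graph of bounded degree, the rate
condition follows from Assumption~\ref{as:slow}, with $L$ of the order of
the degree. The global reward $r^0$ can then be any function with bounded
differences in $x$. No regularity in the coupled action is required.
\end{remark}

\begin{theorem}[Emulation]\label{thm:main}
Let Assumptions~\ref{as:slow}--\ref{as:reach} hold and fix $T,H\ge1$. In
case (R), use the holding rule with
\begin{equation}\label{eq:MR}
M=\bigl\lceil 2(D+1)|\mathcal{U}|T+2D+2Z^2D^2\ell\bigr\rceil,
\end{equation}
where $\ell=\ln(4Z^2H^3)$. In case (C), use the pricing rule with
$B=\lceil(D^2H/\kappa)^{1/3}\rceil$ and
\begin{equation}\label{eq:MC}
M=T+\bigl\lceil 6\sqrt Z\,(DH^2\kappa)^{1/3}\bigr\rceil,
\end{equation}
where $\kappa=1+\ln H$. Then, for every centralized policy $\pi$, the twin
in Algorithm~\ref{alg} has exactly the law of the system under $\pi$, and
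for all $t\le H$,
\begin{align}
\E\|x_t-\hat x_t\|&\le 14\,pNM\,e^{3Lpt},\label{eq:state}\\
\E\Bigl|\sum_{\tau<t}(r_\tau-\hat r_\tau)\Bigr|
&\le 5\,NM\,e^{3Lpt}.\label{eq:rew}
\end{align}
\end{theorem}

\begin{proof}
\textbf{Law of the twin.}
We generate the run in a second way. Draw complete independent tapes, and
the random seeds of $\pi$, in advance. Let the twin read the tapes from
the origin. Let the real system obtain each step by reading the tapes from
the ends of their stored parts. Store the initial symbols of line~2 and
whatever either system reads. Under the pricing rule, drive the real fast
transitions by separate independent variables $\omega_{i,t}$ instead.

Every read ends at a stopping time. By the strong Markov property and
induction over the reads, the unstored parts are independent fresh tapes,
conditionally on everything that has happened. Hence synthetic extensions
have the law used in Algorithm~\ref{alg}, and real steps have the law of
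Definition~\ref{def:model}. Given that a component fires, its firing time
is a truncated exponential that is independent of which event fires. So
the segments read by the real system have the law of the recorded
segments. The two constructions therefore have the same joint law, and we
use the second from now on.

In this construction the twin is a function of the tapes and seeds alone.
The same induction, applied only to the twin's own reads, shows that it
has the law of the system under $\pi$.

\textbf{Tactical layer.}
We claim that, for each agent $i$,
\begin{equation}\label{eq:count}
\Pr\Bigl(\max_{t\le H}\|n_{i,t}-\hat n_{i,t}\|_1>2M\Bigr)\le\frac1H.
\end{equation}
This is trivial if $M\ge H$, so assume $M<H$. We drop the index $i$ and
write $Pg(z)=\sum_{y'}P(y'|z)g(y')$.

\emph{Case (R).} Let $w_k=\hat n_{kT+M}-n_{kT}$, whose entries sum to $M$.
Call epoch $k$ \emph{covered} if $\sum_uw_k(y,u)\ge|\mathcal{U}|T$ for
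every $y$. We have $w_0\ge0$ entrywise. If $w_k\ge0$ and epoch $k$ is
covered, each pair $z$ selected by $\mu_k$ has $w_k(z)\ge T$. Therefore
\begin{equation}\label{eq:dom}
n_{(k+1)T}\le\hat n_{kT+M}\quad\text{and}\quad w_{k+1}\ge0.
\end{equation}
For $kT\le t\le(k+1)T$, the vectors $n_t$ and $\hat n_t$ then both have
mass $t$ and lie below $\hat n_{kT+M}$, so their distance is at most $2M$.
It remains to show that, with probability at least $1-1/H$, every epoch
with $kT<H$ is covered.

Suppose that $k$ is the first such epoch that is not covered, and that the
condition fails at $y^*$. Let $g(y)\in[0,D]$ be the largest expected time,
over all policies, to hit $y^*$ from $y$. Put $\phi(y,u)=g(y)-Pg(y,u)$.
The Bellman equation for $g$ gives $\phi(y,u)\ge1$ for $y\ne y^*$, and
clearly $\phi(y^*,u)\ge-D$. Since $w_k\ge0$,
\begin{equation}\label{eq:low}
\langle w_k,\phi\rangle>M-(D+1)|\mathcal{U}|T.
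\end{equation}

For $l\le k$ we have $w_l\ge0$, hence $w_l(z)\le M$, that is,
$\hat n_{lT+M}(z)\le M+n_{lT}(z)$. By induction on $l$, the twin has needed
no synthetic symbols on this agent's fast tapes beyond the first $M$.
Write $\hat n=\hat n_{kT+M}$ and $n=n_{kT}$. On tape $z$, the twin has thus
read symbols $1,\dots,\hat n(z)$ and the real agent has read symbols
$M+1,\dots,M+n(z)$.

Let $\xi_{z,m}$ be the value of $g$ at the $m$th symbol of tape $z$, minus
$Pg(z)$. Telescope $g$ along both trajectories, which start at the same
state. The shared symbols cancel, and we obtain
\begin{align*}
\langle w_k,\phi\rangle={}&g(y_{kT})-g(\hat y_{kT+M})\\
&+\sum_z\Bigl(\sum_{m=1}^{M}\xi_{z,m}
-\sum_{m=\hat n(z)+1}^{M+n(z)}\xi_{z,m}\Bigr).
\end{align*}
Each inner sum runs over an interval of at most $M$ indices in
$\{1,\dots,2H\}$. For fixed $y^*$, $z$ and interval, Hoeffding's
inequality \cite{hoeffding} bounds the absolute value of the sum by
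$D\sqrt{M\ell/2}$, except with probability $2e^{-\ell}$. There are at most
$2Z^2H^2$ such choices. So, outside an event of probability at most $1/H$,
\[
\langle w_k,\phi\rangle\le D+ZD\sqrt{2M\ell}
\le D+\tfrac M2+Z^2D^2\ell.
\]
Together with \eqref{eq:low}, this contradicts \eqref{eq:MR}.

\emph{Case (C).} Here $M<H$ implies $D<H$, and so $B\le H$. Let
$w_m=\hat n_{mB}-n_{mB}$. In a finite communicating MDP, the optimality
equation
\[
\rho+h(y)=\max_u\{w_m(y,u)+Ph(y,u)\}
\]
has a solution with a constant $\rho\in[\min w_m,\max w_m]$
\cite{puterman}. Iterating it along a policy that hits $y^*$ gives
$h(y)\ge h(y^*)-D(\max w_m-\min w_m)$, as in \cite{bartlett}. The span of
$h$ is therefore at most $2D\|w_m\|_2$.

Let $\mathcal{G}_t$ be generated by the twin's history up to $\hat s_t$
and by $\omega_{i,\tau}$ for $\tau<t$. The twin is independent of
$\omega$, so both fast trajectories are controlled chains with kernel $P$
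in this filtration. Given $\mathcal{G}_{mB}$, the expected $w_m$-reward in
block $m$ is at most $B\rho+2D\|w_m\|_2$ for the twin, and at least
$B\rho-2D\|w_m\|_2$ for the real agent. Hence $v_m=w_{m+1}-w_m$ satisfies
\[
\E[\langle w_m,v_m\rangle\,|\,\mathcal{G}_{mB}]\le4D\|w_m\|_2,
\qquad \|v_m\|_2^2\le2B^2.
\]

Put $K=\lfloor H/B\rfloor$ and $\Phi_m=(\|w_m\|_2^2+KB^2)^{1/2}$. By
concavity of the square root, the conditional drift of $\Phi_m$ is at most
$4D+B/\sqrt K$. Its increments lie in $[-\sqrt2B,\sqrt2B]$. By the maximal
Azuma--Hoeffding inequality, its martingale part stays below
$2B\sqrt{K\ln H}$ for all $m\le K$, except with probability $1/H$. In that
case
\begin{align*}
\|w_m\|_2&\le4DK+2B\sqrt K\,(1+\sqrt{\ln H})\\
&\le4DH/B+2\sqrt{2HB\kappa}.
\end{align*}
Let $G=(DH^2\kappa)^{1/3}$. The choice of $B$ gives $DH/B\le G$ and
$B\le\sqrt{HB\kappa}\le\sqrt2\,G$. For $t\le H$ we conclude that
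\[
\|n_t-\hat n_t\|_1\le\sqrt Z\,\|w_{\lfloor t/B\rfloor}\|_2+2B
\le12\sqrt Z\,G\le2M.
\]
This proves \eqref{eq:count}.

\textbf{From counts to sums.}
Let $f$ be a rate or the reward, with values $f_\tau$ and $\hat f_\tau$ in
step $\tau$ of the two systems. We claim that, for $t\le H$,
\begin{align}
&\E\max_{t'\le t}\Bigl|\sum_{\tau<t'}(f_\tau-\hat f_\tau)\Bigr|
\le3M\sum_{i=1}^N\bar f^i\label{eq:sum}\\
&\quad+\sum_{\tau<t}\E\bigl([f]_{\tau,a_\tau}(x_\tau,\hat x_\tau)
+2M[f]_{\tau,a_\tau}(\hat x_{\tau+1},\hat x_\tau)\bigr).\nonumber
\end{align}
Replacing $x_\tau$ by $\hat x_\tau$ in $f_\tau$ changes it by at most
$[f]_{\tau,a_\tau}(x_\tau,\hat x_\tau)$. After this replacement the terms
$f^0$ cancel, because $a_\tau=\hat a_\tau$. For agent $i$, put
$\psi_\tau=f^i(\hat x_\tau,\cdot)$ and
$d_\tau=n_{i,\tau}-\hat n_{i,\tau}$. Its remaining contribution is
\begin{align*}
\sum_{\tau<t'}\langle\psi_\tau,d_{\tau+1}-d_\tau\rangle
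={}&\langle\psi_{t'},d_{t'}\rangle\\
&-\sum_{\tau<t'}\langle\psi_{\tau+1}-\psi_\tau,d_{\tau+1}\rangle.
\end{align*}
Outside the event in \eqref{eq:count}, this is at most
$2M(\bar f^i+\sum_{\tau<t}\|\psi_{\tau+1}-\psi_\tau\|_\infty)$ in absolute
value. On that event it is at most $2H\bar f^i$, which adds at most
$2\bar f^i$ in expectation. Summing over $i$ and using $M\ge2$ gives
\eqref{eq:sum}. No union bound over the agents is needed.

\textbf{Strategic layer.}
Let $\Lambda_e(t)$ and $\hat\Lambda_e(t)$ be the lengths of tape $e$ that
the two systems read in their first $t$ steps. Let $C_e(t)$ and
$\hat C_e(t)$ count the points that they read, and put
\[
\Delta_e(t)=\max_{t'\le t}|\Lambda_e(t')-\hat\Lambda_e(t')|.
\]
Fix $1\le t\le H$, and let $k$ satisfy $kT<t\le(k+1)T$. Let $F_e$ be the
synthetic length on tape $e$ after the twin has completed $kT+M$ steps,
and let $S_e$ be the number of synthetic points at that moment. A tape is
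extended only as far as the twin reads, so
\[
F_e=\max_{0\le l\le k}\bigl(\hat\Lambda_e(lT+M)-\Lambda_e(lT)\bigr)
\le M\bar q_e+\Delta_e(t).
\]

Each point that the twin reads in its first $t\le kT+M$ steps is synthetic
or was recorded by time $kT$. Hence $\hat C_e(t)\le C_e(t)+S_e$, which
implies
\[
|C_e(t)-\hat C_e(t)|\le2S_e+C_e(t)-\hat C_e(t).
\]
Apply optional stopping for compensated Poisson processes to each read. In
the filtration of the whole run, this gives $\E S_e=\E F_e$ and
$\E C_e(t)=\E\Lambda_e(t)$. In the filtration of the twin's own reads, it
gives $\E\hat C_e(t)=\E\hat\Lambda_e(t)$. Therefore
\[
\E|C_e(t)-\hat C_e(t)|\le2M\bar q_e+3\,\E\Delta_e(t).
\]
Write $\delta_t=\E\|x_t-\hat x_t\|$. Since
$x_t-\hat x_t=\sum_e\nu_e(C_e(t)-\hat C_e(t))$,
Assumption~\ref{as:slow} yields
\begin{equation}\label{eq:delta}
\delta_t\le2MpN+3\sum_e\|\nu_e\|\,\E\Delta_e(t).
\end{equation}

\textbf{Completing the bound.}
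In one step a system reads length $q_e$ of tape $e$, unless the component
of $e$ fires, which has probability at most $p$. So $\E\Delta_e(t)$ exceeds
the left side of \eqref{eq:sum} for $f=q_e$ by at most $2pt\bar q_e$. Also
$\E\|\hat x_{\tau+1}-\hat x_\tau\|\le pN$. By
Assumptions~\ref{as:slow} and~\ref{as:lip},
\begin{align*}
\sum_e\|\nu_e\|\,\E\Delta_e(t)\le{}&2p^2Nt+3MpN\\
&+Lp\sum_{\tau<t}(\delta_\tau+2MpN).
\end{align*}
Put $\varepsilon_t=\delta_t+3MpN$. Since $LM\ge2$, the right side is at
most $3MpN+Lp\sum_{\tau<t}\varepsilon_\tau$. Then \eqref{eq:delta} gives
$\varepsilon_t\le14MpN+3Lp\sum_{\tau<t}\varepsilon_\tau$, and by induction
\[
\varepsilon_t\le14MpN(1+3Lp)^t.
\]
This proves \eqref{eq:state}. Finally, \eqref{eq:sum} with $f=r$ bounds
the left side of \eqref{eq:rew} by
\[
3MN+L\sum_{\tau<t}\varepsilon_\tau
\le3MN+\tfrac{14}3MN(e^{3Lpt}-1),
\]
which is at most $5MNe^{3Lpt}$.
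\end{proof}

We now apply Theorem~\ref{thm:main} to an optimal policy. Define
\[
\eta=\begin{cases}
pT&\text{if }|\mathcal{Y}|=1,\\
pT+p\ln(e/p)&\text{otherwise, in case (R)},\\
pT+p^{1/3}\ln(e/p)&\text{otherwise, in case (C)}.
\end{cases}
\]

\begin{theorem}[Near-optimality]\label{thm:opt}
Let Assumptions~\ref{as:slow}--\ref{as:reach} hold, with $|r^0|\le N$. In
each of the following settings, some hierarchical policy with period $T$
has the stated loss. The constants depend only on $L$, $Z$, $D$, and on
$\beta$ or $\Gamma$.
\begin{enumerate}
\item[(a)] For a horizon with $1\le pH\le2$, the loss is
$\mathcal{O}(\eta)$. This is attained with guidance that depends only on
$k$ and $s_{kT}$.
\item[(b)] For $\gamma=e^{-\beta p}$ with $0<\beta\ne3L$, the loss is
$\mathcal{O}(\eta^{\alpha})$, where $\alpha=\min\{1,\beta/(3L)\}$.
\item[(c)] For average reward, the loss is $\mathcal{O}(\eta)$, provided
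that the model is time-invariant and that the centralized optimality
equation $J^*+V(s)=\max_{a,u}\{r+\E V(s')\}$ has a solution with
\[
|V(x,y)-V(x',y')|\le\Gamma\,(\|x-x'\|/p+N).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Every loss is at most $4$, so we may assume $\eta<1/L$. All horizons used
below are $\mathcal{O}(p^{-1}\ln(e/p))$. For such horizons, \eqref{eq:MR}
and \eqref{eq:MC} give $pM=\mathcal{O}(\eta)$.

\textbf{Finite horizon.}
By \eqref{eq:rew} with an optimal $\pi$, the loss is at most
$5e^{6L}M/H\le5e^{6L}pM$. In each epoch, the algorithm in effect assigns
every agent one of finitely many programs that map its observations within
the epoch to actions. With these assignments as actions, $(s_{kT})_k$ is a
finite MDP. It has an optimal Markov policy \cite{puterman}, which does at
least as well as the algorithm.

\textbf{Discounted reward.}
Run the algorithm with an optimal $\pi$ for
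$H=\lceil\ln(1/\eta)/(p\max\{\beta,3L\})\rceil$ steps, and act arbitrarily
afterwards. The later steps contribute at most $4\gamma^H\le4\eta^\alpha$
to the loss. With $R_t=\E\sum_{\tau<t}(\hat r_\tau-r_\tau)$, the first $H$
steps contribute
\[
\frac{1-\gamma}{N}\Bigl((1-\gamma)\sum_{t=1}^{H-1}\gamma^{t-1}R_t
+\gamma^{H-1}R_H\Bigr).
\]
By \eqref{eq:rew} and $1-\gamma\le\beta p$, this is at most
$\mathcal{O}(pM\max\{1,e^{(3L-\beta)pH}\})=\mathcal{O}(\eta^\alpha)$.

\textbf{Average reward.}
Let $H$ be the least multiple of $T$ with $LpH\ge1$. Then $LpH\le2$,
because $LpT<1$. Let $\pi$ be greedy for $V$, and restart the algorithm
from the real state every $H$ steps. In a window that starts at $s_0$,
\[
\E\Bigl[\sum_{t<H}\hat r_t+V(\hat s_H)\Bigr]=HJ^*+V(s_0).
\]
By Theorem~\ref{thm:main}, the same expectation for the real system is
smaller by at most $e^6(5+15\Gamma)NM$. The values of $V$ telescope over
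the windows, so the loss is at most $e^6(5+15\Gamma)LpM$.
\end{proof}

\begin{remark}
In case (R) without coupled actions, part (a) uses the form of execution
in \cite{chmas}. The guidance is computed from the current global state
and the epoch index, it stays fixed for $T$ steps, and the agents are
memoryless. Its alphabet $\mathcal{U}^{\mathcal{Y}}$ does not grow with
$N$, $T$ or the accuracy. For $p\ln(e/p)\le\epsilon\le1$, a loss of
$\mathcal{O}(\epsilon)$ takes only $\mathcal{O}(1/\epsilon)$ strategic
interventions, whatever the number of agents.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LOWER BOUNDS}

Assumption~\ref{as:slow} takes the supremum of each rate before summing
over events. One might expect it to be enough that the actual rates have a
small sum, as in the time-Lipschitz condition of \cite{metelli,liotet}.
Part (b) below shows otherwise. The weaker condition lets the slow state
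record when each jump occurred.

\begin{theorem}[Sharpness]\label{thm:lower}
The following hold with $|\mathcal{Y}|=1$ and $|r^0|\le N$.
\begin{enumerate}
\item[(a)] For all $N$ and $p\in(0,1]$, there is a model satisfying
Assumptions~\ref{as:slow}--\ref{as:reach} with $L=1$ and $Z=2$ in which
every hierarchical policy with period $T$ has loss at least
$\frac18\min\{1,p(T-1)\}$. This holds for every horizon divisible by $T$,
and for average reward, where one can take $\Gamma=0$.
\item[(b)] Weaken Assumption~\ref{as:slow} by requiring its two
inequalities only for the actual rates $q_e$, at every time, state and
action. For each $N\ge3$, there is a model satisfying the weakened
assumptions with $p=1/N$, $H=N$, $L=4$ and $Z=1$ in which every
hierarchical policy with period $T\ge2$ has loss at least $1/(144e^4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (a).}
The environment consists of $N$ bits, and each flips at rate $p/2$. Agent
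$i$ earns $1$ if $u_i$ equals the $i$th bit. The assumptions hold for the
Hamming distance. A centralized policy earns $N$ in every step, so $V=0$
solves the optimality equation.

A bit flips in one step with probability
$\theta=1-e^{-p/2}\in[3p/8,1/2)$. The agents learn nothing about flips
within the current epoch. So, $m$ steps into the epoch, an agent errs with
probability at least
\[
\tfrac12\bigl(1-(1-2\theta)^m\bigr)\ge\tfrac12\bigl(1-e^{-3pm/4}\bigr).
\]
By concavity, the average of the right side over $0\le m<T$ is at least
$\frac14(1-e^{-3p(T-1)/4})\ge\frac18\min\{1,p(T-1)\}$.

\textbf{Part (b).}
There are $N$ environment components, called sources, and one component
for each agent. Each component starts idle and jumps at most once, at total
rate $p$. A source that jumps in step $\tau<H$ moves to $(\tau,b)$ with a
uniform bit $b$. If agent $i$ jumps in step $\tau$, it moves to
$(\tau,a_{i,\tau})$, where $a_{i,\tau}\in\{0,1\}$. We call $\tau$ the
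stamp. Encode the states as scaled basis vectors at mutual distance $1/2$.

Call $\tau$ \emph{paired} if exactly one source has stamp $\tau$ and
exactly one agent has stamp $\tau+1$. The reward $r^0(x)$ is the number of
paired $\tau$ whose two bits agree. Changing one component changes $r^0$
by at most $2$. It changes the rates by at most $p/2$ in total, with
weights $\|\nu_e\|$. So the weakened assumptions hold with $L=4$.

The stamps are independent and can be drawn in advance, independently of
the policy and the source bits. A component has stamp $\tau<N$ with
probability $e^{-\tau/N}(1-e^{-1/N})\in[1/(2eN),1/N]$. Since
$(1-1/N)^{N-1}\ge1/e$, each $\tau\le N-3$ becomes paired with probability
at least $1/(4e^4)$. It then pays in $N-\tau-2$ steps if its bits agree.

A centralized policy makes every pair agree, because it sees the source's
bit before step $\tau+1$. Now take a hierarchical policy and suppose that
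$T$ does not divide $\tau+1$. Given all stamps, the source's bit is
independent of the actions in step $\tau+1$, so the bits agree with
probability $1/2$. These values of $\tau$ carry at least half of the total
weight $\sum_{\tau\le N-3}(N-\tau-2)$, since every other value directly
follows one of them. The loss is therefore at least
\[
\frac1{N^2}\cdot\frac1{8e^4}\cdot\frac{(N-1)(N-2)}4\ge\frac1{144e^4}.
\]
\end{proof}

\begin{remark}
Fix $L$, $Z\ge2$ and $D$, and let $2\le T\le1/p$. In case (R),
Theorems~\ref{thm:opt}(a) and~\ref{thm:lower}(a) show that the worst-case
loss over horizons with $1\le pH\le2$ is $\Theta(pT)$ once
$T\ge\ln(e/p)$. In case (C) the same holds once
$T\ge p^{-2/3}\ln(e/p)$. Without fast states it holds for all such $T$.
We do not know whether the additive terms in $\eta$ are necessary.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
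\section{CONCLUSION}

In fast--slow systems with small peak rates, bounded influence and
reachable fast states, the required frequency of strategic guidance is set
by the speed of a single slow variable. It does not depend on the number
of agents or on the sensitivity of the centralized policy. The
construction gives both directions of the coupling in \cite{chmas} a
precise role: actions and visit counts travel down, and noise travels up.

Three limitations remain. The conversion needs the model and a centralized
policy, and it does not learn either. The fast states of different agents
may not interact directly. Finally, the constant in
Theorem~\ref{thm:main} grows exponentially in $LpH$, so our linear rate
over unbounded horizons needs strong enough discounting or a Lipschitz
bias.

\end{document}
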